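\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newenvironment{hyp}{\begin{itemize}[leftmargin=4em]}{\end{itemize}}

\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Ys}{\mathsf{Y}}
\newcommand{\Us}{\mathsf{U}}
\newcommand{\Vs}{\mathsf{V}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\Es}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\thv}{{\theta_\star}}
\newcommand{\as}{\text{-a.s.}}

\begin{document}

\title[Identifiability of observation-driven models: a short proof]
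{A short proof of the identifiability criteria for observation-driven models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the question of when the parameter of a stationary
observation-driven model is determined by the law of the observations.
Douc, Roueff and Sim described the parameters that share a given law. For a
linear link function, they deduced that the coprimeness of two polynomials is
sufficient for identifiability, and necessary at interior parameters. We give
short, self-contained proofs of both results. In the linear case, two
equivalent parameters differ by an almost sure linear relation among finitely
many lagged variables. The time shift acts on these relations, and its
eigenvalues are the common roots of the two polynomials. This yields necessity
and sufficiency together, for scalar and vector models, with or without
exogenous covariates. No series expansion, transfer function or normal form is
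used, and the moment assumption can be dropped.
\end{abstract}

\subjclass[2020]{Primary: 62M10; Secondary: 60J05, 93B05.}
\keywords{identifiability, observation-driven models, GARCH, coprime polynomials}

\maketitle

\section{Introduction}

In an observation-driven model (ODM), a notion due to Cox \cite{cox}, each
observation is drawn from a law indexed by a hidden variable, which is then
updated by a deterministic link function. The GARCH model and its
integer-valued analogues \cite{flo,ft} are of this type. Models that also
involve exogenous covariates, such as that of \cite{ackr}, are called ODMXs.

A parameter can only be estimated consistently if it is determined by the law
of the observations. For the GARCH$(p,q)$ model, this holds when two
polynomials built from the coefficients have no common root, see
\cite{bhk,fz,sm}. The usual proof expands the hidden variable as a series in
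the past observations, identifies the terms of the series, and recovers the
polynomials from their ratio. Douc, Roueff and Sim \cite{drs} went much
further. They determined the classes of equivalent parameters of a general ODM
or ODMX (their Theorem~12 and Corollary~13). For linear link functions, they
deduced that coprimeness is sufficient, and necessary in the interior of the
parameter set (their Theorems~17 and~18). Their proof builds the hidden process
of each parameter under the law of every other one, which uses a logarithmic
moment. It then goes from the general theorem to an identity between transfer
functions, by Fourier series and a density argument. This identity is finally
analysed with the matrix B\'ezout theorem and the Hermite normal form.

We prove these four statements by a shorter route. Two parameters are
equivalent exactly when they have the same observation kernel and the
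stationary process of one satisfies the recursion of the other
(Proposition~\ref{prop:reduction}). This only requires convergence in
probability, hence no moment. The general theorem follows by an induction on
finite input sequences.

The linear criterion does not need the general theorem. Subtracting the two
recursions leaves a linear relation among finitely many lagged variables. Such
relations form a finite-dimensional space on which the time shift acts. If this
space is not zero, the shift has an eigenvalue, and this eigenvalue is a common
root. Conversely, dividing out a common root produces a relation. This is
Lemma~\ref{lem:relations}, whose proof is the same in every dimension.

Several ingredients are borrowed. The comparison of conditional laws in
Proposition~\ref{prop:reduction}, and the idea of making the inputs
deterministic one at a time in Theorem~\ref{thm:general}, come from \cite{drs};
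we only shorten their use. Subtracting two recursions is customary for models
of order $(1,1)$, see \cite{dl,nl}. The eigenvector argument is the one behind
the Popov--Belevitch--Hautus controllability test \cite{hautus,kailath}, and
our shift is of the kind used in Fuhrmann's polynomial models \cite{fuhrmann}.
Related ideas appear in \cite{bp}, on the affine subspaces carrying the
stationary law of a recursion with i.i.d.\ coefficients, and in
\cite{ks,mcleod}, on common roots and singular Fisher information in ARMA and
ARMAX models. Our contribution is to apply the eigenvector argument directly to
the almost sure relations of an ODM.

Section~\ref{sec:prelim} sets out the model and Section~\ref{sec:examples}
recalls some examples. The two theorems are proved in Section~\ref{sec:main}
and specialized in Section~\ref{sec:appli}. Three routine verifications are
deferred to Section~\ref{sec:proofs}. No result of \cite{drs} is used. To ease
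comparison, our assumptions keep the labels they have there, which explains the
gaps in their numbering.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the models}
We write $u_{\ell:m}$ for $(u_\ell,\dots,u_m)$. Let $\Xs,\Ys,\Us,\Vs$ be
measurable spaces, the $\sigma$-field of $\Ys$ being countably generated (see
Remark~\ref{rem:countable}). Fix integers $p,q,r\geq1$, a measurable map
$\Upsilon:\Ys\times\Vs\to\Us$ and a probability kernel $H$ from $\Vs^r$ to
$\Vs$. To each $\theta$ in a set $\Theta$ are attached a probability kernel
$G^\theta$ from $\Xs$ to $\Ys$, the \emph{observation kernel}, and a measurable
\emph{link function} $\psi^\theta:\Xs^p\times\Us^q\to\Xs$.

\begin{definition}[ODM, ODMX]
A process $(X_k,Y_k,V_k)_{k\in\ZZ}$ solves the ODMX with parameter $\theta$ if,
for all $k\in\ZZ$,
\begin{align}
(Y_k,V_k)\mid\mathcal F_k&\sim G^\theta(X_k;\cdot)\otimes H(V_{(k-r):(k-1)};\cdot)\;,
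\label{eq:obs}\\
X_{k+1}&=\psi^\theta\big(X_{(k-p+1):k},U_{(k-q+1):k}\big)\;,
\label{eq:link}
\end{align}
where $U_k=\Upsilon(Y_k,V_k)$ and
$\mathcal F_k=\sigma(X_{j+1},Y_j,V_j:j<k)$. The $(Y_k,V_k)$ are observed and
the $X_k$ are hidden. An ODM is the case where $\Vs$ is a single point, so all
our statements on ODMXs include ODMs.
\end{definition}

Let $\tilde G^\theta(x,v;\cdot)$ be the image of
$G^\theta(x;\cdot)\otimes H(v;\cdot)$ under $\Upsilon$. As in
\cite[(2.6)--(2.7)]{drs}, the conditional law of $U_k$ given $\mathcal F_k$ is
$\tilde G^\theta(X_k,V_{(k-r):(k-1)};\cdot)$.

\begin{definition}[Linear models]
The model is \emph{linear} if $\Xs\subset\RR^{p'}$ and $\Us\subset\RR^{q'}$ are
closed sets and \eqref{eq:link} reads
\begin{equation}\label{eq:linear}
X_{k+1}=\omega(\theta)+\sum_{i=1}^pA_i(\theta)X_{k+1-i}
+\sum_{i=1}^qB_i(\theta)U_{k+1-i}\;,
\end{equation}
with a real vector $\omega(\theta)$ and real matrices $A_i(\theta)$,
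$B_i(\theta)$. We call
$\vartheta(\theta)=(\omega,A_{1:p},B_{1:q})(\theta)$ the \emph{coefficients}
of $\theta$.
\end{definition}

\subsection{Iterations of the link function}
Set $Z_k=(X_{(k-p+1):k},U_{(k-q+1):(k-1)})$, with values in
$\Zs=\Xs^p\times\Us^{q-1}$. Then \eqref{eq:link} is equivalent to
\[
Z_{k+1}=\Psi^\theta_{U_k}(Z_k)\;.
\]
Here $\Psi^\theta_u(z)$ is obtained from $z$ by appending $\psi^\theta(z,u)$ to
the $\Xs$-entries and $u$ to the $\Us$-entries, and then deleting the oldest
entry of each kind. A \emph{word} is a finite sequence $w=u_1\cdots u_n$ of
elements of $\Us$. We put
$\Psi^\theta_w=\Psi^\theta_{u_n}\circ\dots\circ\Psi^\theta_{u_1}$, the empty
word giving the identity.

\subsection{Ergodic assumption and equivalent parameters}
The basic assumptions are the following.
\begin{hyp}
\item[(A-1)] For each $\theta$, the equations \eqref{eq:obs}--\eqref{eq:link}
have a stationary solution, whose law $\PP^\theta$ is unique.
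\item[(A-3)] $\Xs$ and $\Us$ are complete separable metric spaces with their
Borel $\sigma$-fields. We give $\Zs$ the maximum metric $d$.
\item[(A-4)] For each $\theta$, the constants
$L^\theta_n=\sup_{w\in\Us^n}\mathrm{Lip}(\Psi^\theta_w)$ satisfy
$L^\theta_1<\infty$ and $L^\theta_n\to0$.
\item[(B-1)] If $G^\theta(x;\cdot)=G^{\theta'}(x';\cdot)$, then $x=x'$ and
$G^\theta=G^{\theta'}$.
\end{hyp}
In \cite{drs}, (A-4) is imposed on the $p$-th entry of $\Psi^\theta_w$ only.
The two forms are equivalent. Indeed, one step computes that entry and copies
the others, and for $n\geq p\vee q$ each entry of $\Psi^\theta_w(z)$ is either
a letter of $w$ or the $p$-th entry obtained from a prefix of length greater
than $n-p$.

The \emph{class} $[\thv]$ of a parameter $\thv$ is the set of $\theta\in\Theta$
such that $(Y_k,V_k)_{k\in\ZZ}$ has the same law under $\PP^\theta$ and
$\PP^\thv$. The parameter $\thv$ is \emph{identifiable} if $[\thv]=\{\thv\}$.

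We record two consequences of these assumptions. First, for every $z\in\Zs$,
\begin{equation}\label{eq:forget}
\Psi^\theta_{U_{(k-n):(k-1)}}(z)\longrightarrow Z_k
\quad\text{in $\PP^\theta$-probability as }n\to\infty\;.
\end{equation}
This is because the distance between the two sides is at most
$L^\theta_n\,d(z,Z_{k-n})$, and the law of $d(z,Z_{k-n})$ does not depend on
$n$.

Second, let $\Es^\theta$ be the set of all limits
$\lim_n\Psi^\theta_{u_{(-n):0}}(z)$, over the sequences $(u_j)_{j\leq0}$ in
$\Us$ for which the limit exists. By (A-4), the choice of $z$ affects neither
the existence nor the value of such a limit. Moreover,
\begin{equation}\label{eq:E}
\Es^\theta\neq\emptyset\quad\text{and}\quad
\Psi^\theta_u(\Es^\theta)\subset\Es^\theta\quad\text{for all }u\in\Us\;.
\end{equation}
The inclusion holds by continuity of $\Psi^\theta_u$. Some power of
$\Psi^\theta_u$ is a strict contraction, so $\Psi^\theta_u$ has a fixed point,
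and the constant sequence shows that this point lies in $\Es^\theta$.

\section{Examples}\label{sec:examples}

\subsection{Standard linear models}
A linear model is \emph{standard} if $\theta=(\vartheta,\varphi)$, where
$\vartheta$ is the list of coefficients and $G^\theta=G^\varphi$ depends on
$\varphi$ alone. A known observation kernel is the case where $\varphi$ takes a
single value. Scalar examples ($p'=q'=1$) are the GARCH model, with
$U_k=Y_k^2$, the INGARCH model \cite{flo}, with $U_k=Y_k$, and the log-linear
Poisson model \cite{ft}, with $U_k=\ln(1+Y_k)$. The bivariate model of
\cite{cz} is standard with $p=q=1$ and $p'=q'=2$.

\subsection{The PARX model}\label{sec:parx}
In the model of \cite{ackr}, $Y_k$ is conditionally Poisson with mean $X_k$ and
\[
X_{k+1}=\omega+\sum_{i=1}^pa_iX_{k+1-i}+\sum_{i=1}^qb_iY_{k+1-i}+\gamma F(V_k)\;,
\]
where $F$ is a known vector-valued function, $\gamma$ is a row vector and
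$\theta=(\omega,a_{1:p},b_{1:q},\gamma)$. This is a linear ODMX with
$U_k=(Y_k,F(V_k))$.

\section{Main results}\label{sec:main}

\subsection{General setting}
Both theorems start from the following description of $[\thv]$.

\begin{proposition}\label{prop:reduction}
Consider an ODMX satisfying \textup{(A-1), (A-3), (A-4)} and \textup{(B-1)}.
Then $\theta\in[\thv]$ if and only if $G^\theta=G^\thv$ and
\begin{equation}\label{eq:R}
Z_1=\Psi^\theta_{U_0}(Z_0)\qquad\PP^\thv\as
\end{equation}
\end{proposition}

\begin{proof}
If both conditions hold, then $\PP^\thv$ is a stationary solution for the
parameter $\theta$, so $\PP^\thv=\PP^\theta$ by (A-1).

Conversely, let $\theta\in[\thv]$. Taking an almost surely convergent
subsequence in \eqref{eq:forget}, we get $X_k=X_k^\theta$ $\PP^\theta$-a.s.,
where $X^\theta_k$ is a measurable function of $(Y_j,V_j)_{j<k}$. Define
$X_k^\thv$ likewise. Under the common law of the observations,
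$G^\theta(X^\theta_k;\cdot)$ and $G^\thv(X^\thv_k;\cdot)$ are two versions of
the conditional law of $Y_k$ given $(Y_j,V_j)_{j<k}$, so they agree almost
surely. By (B-1), $G^\theta=G^\thv$ and $X^\theta_k=X^\thv_k$ almost surely for
all $k$. Hence $\PP^\theta=\PP^\thv$, and \eqref{eq:R} follows since it holds
under $\PP^\theta$.
\end{proof}

\begin{remark}\label{rem:countable}
The two conditional laws agree almost surely because the $\sigma$-field of
$\Ys$ is countably generated. This convention is tacit in \cite{drs}, where the
same step is taken, and the results are false without it. For instance, give
the first factor of $\Ys=\RR\times[0,1]$ the countable--cocountable
$\sigma$-field. Let $G(x;\cdot)=\delta_x\otimes\mathrm{Leb}$, let $U_k$ be the
second coordinate of $Y_k$, and let $X_{k+1}=\omega+U_k$. All the labelled
assumptions hold, but the law of the observations does not depend on $\omega$.
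\end{remark}

A non-degeneracy assumption turns \eqref{eq:R} into a deterministic condition.
\begin{hyp}
\item[(A-7)] Let $C=\{u\in\Us:\Psi^\theta_{uw}(z)=\Psi^{\theta'}_{uw}(z)\}$,
where $\theta,\theta'\in\Theta$, $z\in\Zs$ and $w$ is a word. If
$\tilde G^{\theta}(x,v;C)=1$ for some $(x,v)$, then $C=\Us$.
\end{hyp}
In \cite{drs} this is required of the sets on which the $p$-th entries of two
iterates agree.\footnote{The display defining these sets in \cite{drs} ends
with a stray ``$=0$'', which is absent where they are used, in the proof of
Theorem~12.} Our $C$ is an intersection of such sets, indexed by prefixes of
$w$, so their assumption implies ours.

\begin{theorem}\label{thm:general}
Consider an ODMX satisfying \textup{(A-1), (A-3), (A-4)} and \textup{(A-7)},
and let $\theta,\thv\in\Theta$. Then \eqref{eq:R} is equivalent to
\begin{equation}\label{eq:coincide}
\Psi^\theta_u(z)=\Psi^\thv_u(z)\quad\text{for all }(z,u)\in\Es^\thv\times\Us\;.
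\end{equation}
Consequently, if \textup{(B-1)} also holds,
\begin{equation}\label{eq:class}
[\thv]=\big\{\theta\in\Theta:G^\theta=G^\thv
\text{ and \eqref{eq:coincide} holds}\big\}\;.
\end{equation}
\end{theorem}

\begin{proof}
Write $f=\Psi^\thv$ and $g=\Psi^\theta$, and work under $\PP^\thv$. By
\eqref{eq:E} and \eqref{eq:forget} with $z\in\Es^\thv$, the point $Z_0$ lies
almost surely in the closure of $\Es^\thv$. So \eqref{eq:coincide} gives
$g_{U_0}(Z_0)=f_{U_0}(Z_0)=Z_1$ by continuity.

Now assume \eqref{eq:R}. We claim that, for each word $w$,
\begin{equation}\label{eq:words}
f_w(Z_0)=g_w(Z_0)\quad\text{a.s.}
\end{equation}
This is clear for the empty word. If it holds for $w$, then
$f_w(Z_1)=g_w(Z_1)$ a.s.\ by stationarity, and by \eqref{eq:R} this reads
$f_{U_0w}(Z_0)=g_{U_0w}(Z_0)$. Conditioning on $\mathcal F_0$, we see that
almost surely the set $\{u:f_{uw}(Z_0)=g_{uw}(Z_0)\}$ has full measure for
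$\tilde G^\thv(X_0,V_{(-r):(-1)};\cdot)$, and so equals $\Us$ by (A-7). Thus
\eqref{eq:words} holds for every $uw$, and the claim follows by induction.

Let $u\in\Us$ and $e\in\Es^\thv$. There are words $w_n$ such that
$f_{w_n}(z)\to e$ for every $z$. By \eqref{eq:words}, we can choose $z$ such
that $f_w(z)=g_w(z)$ for the countably many words $w=w_n$ and $w=w_nu$. Then
\[
g_u(f_{w_n}(z))=g_{w_nu}(z)=f_{w_nu}(z)=f_u(f_{w_n}(z))\;,
\]
and $n\to\infty$ gives $g_u(e)=f_u(e)$. This proves \eqref{eq:coincide}.
Proposition~\ref{prop:reduction} then yields \eqref{eq:class}.
\end{proof}

Identity \eqref{eq:class} is the first assertion of \cite[Corollary~13]{drs}.
The second assertion replaces $\Es^\thv$ by $\Zs$, under the assumption that
$\Psi^\theta_u$ and $\Psi^\thv_u$ agree everywhere as soon as they agree on an
orbit $\{\Psi^\thv_w(z):w\text{ a word}\}$. It follows at once, since
$\Es^\thv$ contains an orbit by \eqref{eq:E}.

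Theorem~12 of \cite{drs} is phrased with almost sure limits instead of
\eqref{eq:R}. We have no further use for that form, but we derive it in
Section~\ref{sec:proof-as} for completeness. Its moment condition, implied by
(A-5) of \cite{drs}, only serves to make the limits exist.

\begin{corollary}\label{cor:as}
Assume \textup{(A-1), (A-3), (A-4), (A-7)}, and that some $z_0\in\Zs$ satisfies
$\mathbb E^\thv[\ln^+d(z_0,\Psi^\theta_{U_0}(z_0))]<\infty$ for all
$\theta,\thv$. Then, $\PP^\thv$-a.s., the $p$-th entry of
$\Psi^\theta_{U_{(k-n):(k-1)}}(z)$ has a limit $\xi^\theta_k$ which does not
depend on $z$, and $\xi^\thv_k=X_k$. Let $\langle\thv\rangle$ be the set of
$\theta$ such that, $\PP^\thv$-a.s., the sequence $\xi^\theta$ equals
$\xi^\thv$ and obeys the recursion \eqref{eq:link} of $\theta$. Then
$\theta\in\langle\thv\rangle$ if and only if \eqref{eq:coincide} holds.
\end{corollary}

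\subsection{Vector linear setting}
For a linear model, define the polynomial matrices
\begin{equation}\label{eq:PQ}
P^\theta(s)=s^p\,\mathrm I_{p'}-\sum_{i=1}^pA_i(\theta)s^{p-i},\quad
Q^\theta(s)=\sum_{i=1}^qB_i(\theta)s^{q-i},\quad
R^\theta=[\,P^\theta\ \ Q^\theta\,]\;.
\end{equation}
We use the following stability and non-degeneracy assumptions.
\begin{hyp}
\item[(L-1)] For each $\theta$, all roots of $\det P^\theta$ have modulus less
than $1$.
\item[(L-2)] None of the measures $\tilde G^\theta(x,v;\cdot)$ is carried by an
affine hyperplane of $\RR^{q'}$.
\end{hyp}

\begin{lemma}\label{lem:LA}
In a linear model, \textup{(A-3)} holds, \textup{(L-1)} implies \textup{(A-4)},
and \textup{(L-2)} implies \textup{(A-7)}.
\end{lemma}

Call $\lambda\in\CC$ a \emph{common root} of $P^\theta$ and $Q^\theta$ if
$\eta R^\theta(\lambda)=0$ for some nonzero complex row vector $\eta$. For
$p'=q'=1$ this is the usual notion. In the vector case, the criterion of
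\cite{drs} is that $P^\theta$ and $Q^\theta$ be \emph{left coprime}: whenever
$R^\theta=DR'$ with real polynomial matrices $D,R'$ and $D$ square, $\det D$ is
a nonzero constant. The link between the two notions is classical, see
\cite{kailath}.

\begin{lemma}\label{lem:coprime}
$P^\theta$ and $Q^\theta$ are left coprime if and only if they have no common
root.
\end{lemma}

These two lemmas are checked in Sections~\ref{sec:proof-LA}
and~\ref{sec:proof-coprime}. We come to the central step. For a polynomial row
or matrix $h(s)=\sum_jh_js^j$ with $p'+q'$ columns, put
\[
h\cdot W_k=\sum_jh_jW_{k+j}\;,\qquad\text{where}\quad
W_k=\begin{bmatrix}X_{k-p+1}\\-U_{k-q+1}\end{bmatrix}\;.
\]
Multiplication by $s$ is then the time shift, $(sh)\cdot W_k=h\cdot W_{k+1}$,
and the recursion \eqref{eq:linear} becomes
\begin{equation}\label{eq:RW}
R^\theta\cdot W_k=\omega(\theta)\;.
\end{equation}
Fix $\thv$. A \emph{relation} is a complex polynomial row
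$h=[\,\alpha\ \ \beta\,]$, with blocks of lengths $p'$ and $q'$, such that
$\deg\alpha<p$, $\deg\beta<q$, and $h\cdot W_0$ is $\PP^\thv$-a.s.\ constant.

\begin{lemma}\label{lem:relations}
Under \textup{(A-1), (L-1)} and \textup{(L-2)}, a nonzero relation exists if
and only if $P^\thv$ and $Q^\thv$ have a common root.
\end{lemma}

\begin{proof}
We drop $\thv$ from the notation. Let $h=[\,\alpha\ \ \beta\,]$ be a relation.
All terms of $h\cdot W_0$ other than $-\beta_{q-1}U_0$ are
$\mathcal F_0$-measurable, so $\beta_{q-1}U_0$ is conditionally constant given
$\mathcal F_0$. Applying (L-2) to its real and imaginary parts, we get
\begin{equation}\label{eq:beta}
\beta_{q-1}=0\;.
\end{equation}
Now set
\[
Th=sh-\alpha_{p-1}R\;.
\]
By \eqref{eq:beta}, and since the leading term of $P$ is $s^p\mathrm I_{p'}$,
the two blocks of $Th$ have degrees less than $p$ and $q$. Also
$(Th)\cdot W_0=h\cdot W_1-\alpha_{p-1}\omega$ is a.s.\ constant by
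stationarity. So $T$ is an endomorphism of the finite-dimensional complex space
of relations. If this space is not zero, $T$ has an eigenvector $h$, with
eigenvalue $\lambda$, say. This means that
\begin{equation}\label{eq:eigen}
(s-\lambda)\,h(s)=\eta R(s)
\end{equation}
with $\eta=\alpha_{p-1}$. Since $h\neq0$ we have $\eta\neq0$, and setting
$s=\lambda$ shows that $\lambda$ is a common root.

Conversely, suppose that $\eta R(\lambda)=0$ with $\eta\neq0$. Then
\eqref{eq:eigen} defines a polynomial row $h$ with the required degrees, and
$h\neq0$ because $\eta P\neq0$. Since $\eta P(\lambda)=0$, (L-1) gives
$|\lambda|<1$. By \eqref{eq:RW} and \eqref{eq:eigen}, the stationary sequence
$\zeta_k=h\cdot W_k-\eta\omega/(1-\lambda)$ satisfies
$\zeta_{k+1}=\lambda\zeta_k$. It thus tends to $0$ while its law stays fixed.
Hence $\zeta_0=0$ a.s., and $h$ is a relation.
\end{proof}

\begin{theorem}\label{thm:linear}
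Consider a linear ODMX satisfying \textup{(A-1), (B-1), (L-1)} and
\textup{(L-2)}, and let $\thv\in\Theta$. Then \eqref{eq:class} holds, together
with the following assertions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P^\thv$ and $Q^\thv$ have no common root, then
\[
[\thv]=\{\theta\in\Theta:G^\theta=G^\thv,\ \vartheta(\theta)=\vartheta(\thv)\}\;.
\]
\item If they have one, there is a straight line $\Lambda$ through
$\vartheta(\thv)$ such that
\[
[\thv]\supset\{\theta\in\Theta:G^\theta=G^\thv,\ \vartheta(\theta)\in\Lambda\}\;.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:LA}, Theorem~\ref{thm:general} and
Proposition~\ref{prop:reduction} apply. The former gives \eqref{eq:class}. By
the latter and \eqref{eq:RW}, we have $\theta\in[\thv]$ if and only if
$G^\theta=G^\thv$ and
\begin{equation}\label{eq:difference}
(R^\theta-R^\thv)\cdot W_0=\omega(\theta)-\omega(\thv)\qquad\PP^\thv\as
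\end{equation}

(i) If \eqref{eq:difference} holds, each row of $R^\theta-R^\thv$ is a
relation, because the terms $s^p\mathrm I_{p'}$ cancel.
Lemma~\ref{lem:relations} gives $R^\theta=R^\thv$, and then
$\omega(\theta)=\omega(\thv)$. The reverse inclusion is clear.

(ii) Lemma~\ref{lem:relations} provides a nonzero relation. Taking its real or
imaginary part, we get a real relation $h\neq0$, with $h\cdot W_0=c$ a.s., say.
For $t\in\RR$, add $th$ to the first row of $R^\thv$ and $tc$ to the first
entry of $\omega(\thv)$. This preserves the form \eqref{eq:PQ}, and so defines
a line $\Lambda$ of coefficients, along which \eqref{eq:difference} holds.
\end{proof}

\begin{remark}
Assertions (i) and (ii) use neither Theorem~\ref{thm:general} nor the set
$\Es^\thv$. Moreover, \eqref{eq:difference} is linear in
$\vartheta(\theta)-\vartheta(\thv)$. Hence, among the parameters with kernel
$G^\thv$, the class $[\thv]$ is always cut out by an affine subspace of
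coefficients.
\end{remark}

\section{Applications}\label{sec:appli}

\subsection{Standard linear models}
The next statement contains Theorems~17 and~18 of \cite{drs}. Those theorems
are stated without covariates, and assume in addition that $0\in\Us$ and
$\mathbb E^\theta[\ln^+|U_0|]<\infty$.

\begin{corollary}\label{cor:standard}
Consider a standard linear model satisfying \textup{(A-1), (L-1)} and
\textup{(L-2)}, in which $(\varphi,x)\mapsto G^\varphi(x;\cdot)$ is one-to-one,
with $\varphi$ ranging over the values that occur in $\Theta$. Let
$\thv=(\vartheta_\star,\varphi_\star)\in\Theta$. Then \eqref{eq:class} holds,
together with the following assertions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P^\thv$ and $Q^\thv$ are left coprime, then $[\thv]=\{\thv\}$.
\item Otherwise, there is a line $\Lambda$ through $\vartheta_\star$ such that
$(\Lambda\times\{\varphi_\star\})\cap\Theta\subset[\thv]$.
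\end{enumerate}
\end{corollary}

\begin{proof}
The injectivity gives (B-1), and shows that $G^\theta=G^\thv$ means
$\varphi=\varphi_\star$. Apply Theorem~\ref{thm:linear} and
Lemma~\ref{lem:coprime}.
\end{proof}

In particular, in the scalar case, an interior parameter with coefficients
$(\omega^\star,a^\star_{1:p},b^\star_{1:q})$ is identifiable if and only if
$s^p-\sum_{i=1}^pa^\star_is^{p-i}$ and $\sum_{i=1}^qb^\star_is^{q-i}$ have no
common complex root.

\subsection{The bivariate example}
When $p=q=1$, we have
$R^\thv(s)=[\,s\mathrm I_{p'}-A^\star\ \ B^\star\,]$. A common root then exists
exactly when some left eigenvector $\eta$ of $A^\star$ satisfies
$\eta B^\star=0$. If $A^\star$ and $B^\star$ are multiples of the $2\times2$
matrix of ones, we can take $\eta=(1,-1)$. This recovers the non-identifiable
parameters found in \cite[Section~5.2]{drs} for the model of \cite{cz}.

\subsection{The PARX model}
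Relations also handle constrained coefficients. Take the model of
Section~\ref{sec:parx}, under the assumptions of Theorem~\ref{thm:linear}. The
block of $R^\theta$ that multiplies the covariates is $\gamma s^{q-1}$.

We claim that $\thv$ is identifiable whenever $\gamma^\star\neq0$. Let
$\theta\in[\thv]$. By \eqref{eq:beta}, the relation
$h=R^\theta-R^\thv=[\,\alpha\ \ \beta\,]$ has a zero covariate block. The
covariate block of $Th$ is then $-\alpha_{p-1}\gamma^\star s^{q-1}$, so
\eqref{eq:beta} applied to $Th$ forces $\alpha_{p-1}=0$. Thus $sh=Th$ is again
a relation with a zero covariate block. By iteration every $s^nh$ is a
relation, and the degree bounds give $h=0$. With \eqref{eq:difference}, we get
$\theta=\thv$.

This is the conclusion of \cite[Theorem~20]{drs}. The condition
$\gamma^\star\neq0$ is not stated there, but it cannot simply be omitted: if
$p=q=1$, $b_1=0$ and $\gamma=0$, the law of the observations depends only on
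$\omega/(1-a_1)$.

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Corollary~\ref{cor:as}}\label{sec:proof-as}
The sequence $(L^\theta_n)$ is submultiplicative and tends to $0$, so it decays
geometrically. The terms of indices $n$ and $n+1$ of the sequence
$\Psi^\theta_{U_{(k-n):(k-1)}}(z_0)$ are at distance at most
$L^\theta_n\,d(z_0,\Psi^\theta_{U_{k-n-1}}(z_0))$. By the moment condition and
the Borel--Cantelli lemma, the last factor is $\PP^\thv$-a.s.\
$O(\mathrm e^{\varepsilon n})$ for every $\varepsilon>0$. So the sequence
converges almost surely. By (A-4) we may replace $z_0$ by any $z$, and
\eqref{eq:forget} gives $\xi^\thv_k=X_k$ a.s.

If $\theta\in\langle\thv\rangle$, then $X=\xi^\theta$ obeys the recursion of
$\theta$. This is \eqref{eq:R}, which implies \eqref{eq:coincide} by
Theorem~\ref{thm:general}. Conversely, assume \eqref{eq:coincide}. By
\eqref{eq:E}, the iterates of $\Psi^\theta$ and $\Psi^\thv$ started from a
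point of $\Es^\thv$ coincide, so $\xi^\theta=\xi^\thv=X$ a.s. This sequence
obeys the recursion of $\theta$ by Theorem~\ref{thm:general}.\qed

\subsection{Proof of Lemma~\ref{lem:LA}}\label{sec:proof-LA}
Assumption (A-3) holds since $\Xs$ and $\Us$ are closed. The map
$(z,u)\mapsto\Psi^\theta_u(z)$ is affine, and its linear part $M$ in $z$ is
block triangular. The diagonal blocks are the companion matrix of $P^\theta$,
whose eigenvalues are the roots of $\det P^\theta$, and, if $q>1$, a nilpotent
shift. Under (L-1), the spectral radius of $M$ is less than $1$, so
$L^\theta_n\leq\|M^n\|\to0$. Finally, the set $C$ in (A-7) is defined by affine
equations in $u$. It therefore equals $\Us$ or lies in an affine hyperplane,
and in the second case (L-2) prevents it from having full measure.\qed

\subsection{Proof of Lemma~\ref{lem:coprime}}\label{sec:proof-coprime}
Write $R=R^\theta$. If $R=DR'$ and $\det D$ is not a nonzero constant, then
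$\eta D(\lambda)=0$ for some $\lambda\in\CC$ and $\eta\neq0$, whence
$\eta R(\lambda)=0$.

Conversely, let $\eta R(\lambda)=0$ with $\eta\neq0$. We may take $\eta$ real
if $\lambda$ is real, and scale it so that some entry $\eta_i$ equals $1$. Then
$\eta=c(\lambda)$ for a real polynomial row $c$ whose $i$-th entry is $1$. Let
$K$ be the identity matrix with its $i$-th row replaced by $c$. Since
$\det K=1$, the inverse $K^{-1}$ is polynomial. The $i$-th row of $KR$ vanishes
at $\lambda$, so it is divisible by the minimal polynomial $m$ of $\lambda$
over $\RR$. Therefore $K^{-1}\operatorname{diag}(1,\dots,m,\dots,1)$, with $m$
in position $i$, is a left divisor of $R$ whose determinant $m$ is not
constant.\qed

\end{document}
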